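# Exact Growth Rates of Bayes Factors under Disjunct Support Spike and Slab Priors in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quasi-sparse regression, most coefficients are too small to matter although they are not zero. For this setting, Andrade and Fukumizu (2019) introduced spike and slab priors with disjunct supports. They showed that, for a fixed number $d$ of covariates, the Bayes factor in favor of the true model grows exponentially in the sample size $n$. We determine the growth of this Bayes factor when $d$ depends on $n$ in an arbitrary way. For correlated Gaussian covariates and a signal of bounded norm, the growth is exponential if and only if $\limsup d/n<1$, and the Bayes factor is consistent if and only if $\limsup d/n\le 1$. A single formula gives the log Bayes factor with its exact leading constant, as its order passes from $n-d$ through $\sqrt n$ to $n/(d-n)$. In the exponential range we also cover non-Gaussian data and dense signals. There we obtain the rates of all $2^d-1$ Bayes factors simultaneously, together with the exact rate at which the posterior concentrates on the true model.

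## 1 Introduction

A regression model is easier to interpret when it keeps only the covariates whose effect is large enough to matter. Given a threshold $\delta>0$ and the true coefficient vector $\beta^*$, the target is then the set $S=\{j:|\beta_j^*|>\delta\}$. The other coefficients may all be non-zero.

Andrade and Fukumizu (2019) address this problem with a spike supported on $[-\delta,\delta]$ and a slab supported outside this interval. Their Theorem 1 states that $n^{-1}$ times the log Bayes factor of $S$ against any other model has a positive limit. The number of covariates is fixed in that theorem, and the proof bounds the Bayes factor from below using a Laplace approximation. However, the method is also applied with $d=n$ and $d=10n$, where this argument gives no information.

In this article we keep their prior unchanged and let $d$ be arbitrary. We find that the small coefficients have a cost. As long as $n-d\gg\sqrt n$, each covariate removes one observation's worth of evidence. At $d=n$ the log Bayes factor still diverges, at rate $\sqrt n$. Beyond this point it decreases like $n/(d-n)$, and it is bounded once $d$ exceeds $n$ by a fixed fraction. We give the leading constant wherever it diverges.

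Section 2 reviews earlier results, and Section 3 recalls the model. Section 4 states and proves our two theorems, and Section 5 concludes. Supporting lemmas are proved in the appendices.

## 2 Related work

In fixed dimension, the exponential rate of a Bayes factor is a difference of Kullback–Leibler divergences (Berk, 1966; Chatterjee et al., 2017). Bayes factors for inequality constraints can be written through posterior probabilities in an encompassing model (Klugkist and Hoijtink, 2007), which Mulder and Raftery (2018) use to derive BIC-type approximations. We use the same representation in Theorem 2. Our results show that the Kullback–Leibler rate is incorrect as soon as $d$ is proportional to $n$.

For growing dimension, Bayes factors and model probabilities have been studied by Moreno et al. (2010), Johnson and Rossell (2012), Narisetty and He (2014) and Rossell (2018), among others. In these works the spike is a point mass or shrinks with $n$. They therefore do not cover a fixed threshold $\delta$, under which every model has $d$ free coefficients.

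Closest in technique are the leave-one-out analyses of mismatched posteriors by Barbier et al. (2021) and Sáenz and Sur (2026). Their setting differs from ours in three ways:

- The prior is Gaussian or strongly log-concave, and there is no hyper-prior on the noise variance. In our problem a wrong model adapts by inflating this variance, which changes the rate.
- The covariates have variance of order $1/n$, so the information per coefficient is bounded.
- The results give the log marginal likelihood up to $o(n)$, or weak limits of posterior marginals. Neither determines a log Bayes factor of order $\sqrt n$ or $n/(d-n)$.

To our knowledge, the theorem of Andrade and Fukumizu has not previously been extended to growing dimension.

## 3 Model and notation

The data are $y=X\beta^*+\epsilon$, where $X$ is $n\times d$. The errors are i.i.d., independent of $X$, with mean zero and fixed variance $\sigma^2>0$. The quantities $d$ and $\beta^*$ may depend on $n$.

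The Bayesian model is $y\sim N(X\beta,vI)$. Given a set $T\subseteq\{1,\dots,d\}$, the prior is

$$
v\sim\text{Inv-}\chi^2(\nu_r,\eta_r^2),\qquad \sigma_1^2\sim\text{Inv-}\chi^2(\nu_1,\eta_1^2),\qquad
\beta_j\sim\begin{cases}N_{\{|x|\ge\delta\}}(0,\sigma_1^2),& j\in T,\\ N_{[-\delta,\delta]}(0,\tau),& j\notin T.\end{cases}
$$

Subscripts denote truncation, and the $\beta_j$ are independent given $\sigma_1^2$. All hyper-parameters are fixed and positive. In particular, the spike variance $\tau$ may be the value $\sigma_0^2$ chosen by Andrade and Fukumizu. The prior on models is $p(T)=(d+1)^{-1}\binom d{|T|}^{-1}$.

We write $\pi$ for the prior of $v$, and $\pi_T$ for the prior of $\beta$ given $T$, with $\sigma_1^2$ integrated out. The support of $\pi_T$ is

$$\Theta_T=\{\beta:\ |\beta_j|\ge\delta \text{ for } j\in T,\ |\beta_j|\le\delta\text{ for } j\notin T\}.$$

The marginal likelihood is $M(T)=p(y\mid X,T)$, and $\mathrm{BF}(S,T)=M(S)/M(T)$.

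The letters $c,C$ denote positive constants independent of $n$, and $K\ge1$ is a fixed constant. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|u\|_\Sigma^2=u^\top\Sigma u$. "W.h.p." means with probability tending to one.

## 4 Asymptotic Bayes factors

We first compare two models in arbitrary dimension (Theorem 1), and then all models at once in the exponential range (Theorem 2).

For a covariance matrix $\Sigma$ of the covariates, define

$$
m=n-d,\qquad D=\frac{\operatorname{tr}\Sigma^{-1}}{\tau},\qquad r=\frac{m+\sqrt{m^2+4D}}2,\qquad B=2+\|\beta^*\|^2,
$$

and, with the convention $D/0=\infty$,

$$
\lambda(a)=\min\left\{\frac{m+\sqrt{m^2+8aD}}{2a},\ \frac{D}{(d-n)_+}\right\}.
$$

**Theorem 1.** *Let the errors be Gaussian, and let the rows of $X$ be i.i.d. $N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Let $S'\ne S$ be a deterministic sequence of models with*

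$$\Delta:=\min_{\beta\in\Theta_{S'}}\|\beta-\beta^*\|_\Sigma\le K.$$

*(a) If $\limsup d/n\le1$, then $r\to\infty$. If moreover $B\log B=o(r)$, then*

$$
\log\mathrm{BF}(S,S')=\frac12\int_{\sigma^2}^{\sigma^2+\Delta^2}\lambda(a)\,da+o_P(r). \tag{1}
$$

*(b) If $\liminf d/n>1$ and $B=O(1)$, then $|\log \mathrm{BF}(S,S')|\le C$ w.h.p.*

The proof shows that the integral is of order $\Delta^2r$. When $\Delta$ is bounded away from zero, the theorem therefore gives the following leading terms.

| Dimension | $\log\mathrm{BF}(S,S')$ |
|---|---|
| $n-d\gg\sqrt n$ | $\frac{n-d}{2}\log(1+\Delta^2/\sigma^2)$ |
| $n-d=o(\sqrt n)$ | $\sqrt{2D}\,\big(\sqrt{\sigma^2+\Delta^2}-\sigma\big)$ |
| $\sqrt n\ll d-n\ll n$ | $\dfrac{D\Delta^2}{2(d-n)}$ |
| $d-n\ge cn$ | bounded |

Since $D\asymp d$, applying the theorem along subsequences yields two sharp conditions.

**Corollary 1.** *In the setting of Theorem 1, let $\|\beta^*\|\le K$ and $\Delta\ge1/K$. Then $\mathrm{BF}(S,S')\to\infty$ in probability if and only if $\limsup d/n\le1$. There is a $c>0$ with $\mathrm{BF}(S,S')\ge e^{cn}$ w.h.p. if and only if $\limsup d/n<1$.*

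*Proof of Theorem 1.* Passing to subsequences, we may assume that one of three cases holds.

- Case 1: $(d-n)/\sqrt n$ is bounded above. Then $r\ge c\sqrt n$.
- Case 2: $\sqrt n\ll d-n\ll n$. Then $r\sim D/(d-n)$ and $1\ll r\ll\sqrt n$.
- Case 3: the assumptions of (b) hold.

Below, $T$ is $S$ or $S'$. We put $a_S=\sigma^2$, $a_{S'}=\sigma^2+\Delta^2$ and $V=\exp(\sigma^2+K^2)$.

**Separating the large coordinates.** Let $J\supseteq S\cup S'$ be the deterministic set of Lemma 1, which has $|J|\le CB$. Put $W=X_{J^c}$, $p=d-|J|$ and $u=\beta_J-\beta_J^*$. Regressing $X_J$ on $W$ gives

$$
e:=y-X_J\beta_J=Wb+\xi,\qquad b=\beta^*_{J^c}-\Sigma_{J^cJ^c}^{-1}\Sigma_{J^cJ}\,u,\qquad \xi=\mathsf Nz. \tag{2}
$$

Here $\mathsf N$ is an $n\times(|J|+1)$ standard Gaussian matrix independent of $W$, and $z=(\sigma,\Sigma_{J|J^c}^{1/2}u)$, where $\Sigma_{J|J^c}$ is the conditional covariance. Let $a=\|z\|^2$. We regard $e,b,\xi,a$ as functions of $\beta_J$. Note that $\|b\|^2\le CBa$.

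By Lemma 1, $a\ge a_T$ on the support of $\pi_T$, with equality at a point $\beta_J^{(T)}$ where $\|b\|_\infty\le\delta/16$. For small fixed $\eta>0$, let $U_T$ be the set of $\beta_J$ in this support with $\|\beta_J-\beta_J^{(T)}\|_\infty\le\eta/\sqrt{|J|}$. Then

$$
a\le a_T+C\eta\ \text{ and }\ \|b\|_\infty\le\delta/8\ \text{ on }U_T,\qquad \pi_T(U_T)\ge e^{-C_\eta B\log B}. \tag{3}
$$

For the last bound, restrict $\sigma_1^2$ to $[1,2]$. The density of $\beta_J$ on $U_T$ is then at least $e^{-CB}$, and $U_T$ has volume at least $(\eta/\sqrt{|J|})^{|J|}$.

**Integrating out the small coordinates.** Let $Q=[-\delta,\delta]^p$, and define

$$
A_v=(vI+\tau WW^\top)^{-1},\qquad \Gamma_v=(W^\top W/v+I/\tau)^{-1},\qquad L(v)=-\log\det A_v .
$$

Completing the square gives $M(T)=c_n\iint Z_v(e)\,\pi_T(d\beta_J)\,\pi(dv)$, where $c_n$ is the same for both models and

$$
Z_v(e)=\exp\{-\tfrac12L(v)-\tfrac12e^\top A_ve\}\;P\{N(\tau W^\top A_ve,\Gamma_v)\in Q\}. \tag{4}
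$$

The last factor is one if $p=0$. We drop $c_n$ from now on. By Anderson's (1955) inequality, a shift cannot increase the probability that a centered Gaussian vector lies in a symmetric convex set. Since $\Gamma_v$ increases with $v$, it follows that

$$
Z_v(e)\le Z_v(0)\exp(-\tfrac12e^\top A_ve),\qquad Z_v(0)\exp\{L(v)/2\}\text{ is non-increasing in }v. \tag{5}
$$

Let $q(v)$ be the positive root of $vq-D/q=m$, so that $q(1)=r$. The function $q(v)$ decreases and $vq(v)$ increases. Put $\ell(v)=\int_1^vq$. Then $\ell(V)\ge r\log V\ge a_Tr$.

In Cases 1 and 2, Lemma 3 and the identity $L'(v)=\operatorname{tr}A_v$ give

$$
L(v)-L(1)=\ell(v)+o_P(r),\qquad e^\top A_ve=(1+o_P(1))\,a\,q(v). \tag{6}
$$

Both hold uniformly in $\beta_J\in\mathbb R^J$ and for $v$ in compact subsets of $(0,\infty)$.

**The variational problem.** For $a>0$ let $F(a)=\inf_{v>0}\{\ell(v)+aq(v)\}$. We use $q\in(0,D/(d-n)_+)$ as the variable. Since $v=m/q+D/q^2$, the objective equals

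$$aq-m\log q+2D/q+\text{const}.$$

Its derivative has the sign of $aq^2-mq-2D$. The infimum is therefore attained at $q=\lambda(a)$, which corresponds to some $v_a\in[0,a]$, with $v_a=0$ understood as a limit. Consequently

$$
F'(a)=\lambda(a),\qquad q(a)\le\lambda(a)\le2q(2a),\qquad F(a)\le ar. \tag{7}
$$

In particular $\lambda(a)\asymp r$ on compact subsets of $(0,\infty)$. In Case 1 it now suffices to prove

$$
-2\log M(T)=L(1)+F(a_T)+o_P(r). \tag{8}
$$

**Upper bound for $M(T)$ in Case 1.** Bound the probability in (4) by one, and put $v_0=\eta\sigma^2$. By (6),

$$L(v)+e^\top A_ve\ge L(1)+F(a_T)-o_P(r)$$

uniformly for $v\in[v_0,V]$ and $\beta_J$ in the support of $\pi_T$. The same holds for $v>V$, because $L$ increases and $\ell(V)\ge a_Tr\ge F(a_T)$.

For $v<v_0$ we use $e^\top A_ve\ge(1-\eta)e^\top A_{v_0}e+\eta\,e^\top A_ve$. Given $X$, the vector $e$ is Gaussian with covariance $\sigma^2I$. Hence

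$$
E\big[\exp\{-\tfrac12L(v)-\tfrac\eta2e^\top A_ve\}\mid X\big]\le \frac{\exp\{-L(v)/2\}}{\det(I+v_0A_v)^{1/2}}=\exp\{-\tfrac12L(v+v_0)\}\le\exp\{-\tfrac12L(v_0)\}.
$$

By Fubini's theorem, Markov's inequality and (6), the range $v<v_0$ contributes at most

$$\exp\{-\tfrac12L(1)-\tfrac12F((1-\eta)a_T)+o_P(r)\}.$$

By (7), $F((1-\eta)a_T)\ge F(a_T)-C\eta r$. Letting $\eta\to0$ proves one half of (8).

**Lower bound for $M(T)$ in Case 1.** Along a further subsequence, $v_{a_T}$ tends to a limit $\bar v$. Let $\mathcal V=[\bar v+\eta,\bar v+2\eta]$. For $v\ge v_{a_T}$ we have $q(v)\le\lambda(a_T)\le Cr$. Thus (3) and (6) give, uniformly on $U_T\times\mathcal V$,

$$L(v)+e^\top A_ve\le L(1)+F(a_T)+C\eta r+o_P(r).$$

It remains to control the probability in (4). Note that $\tau W^\top A_v=\Gamma_vW^\top/v$, and therefore $\tau^2W^\top A_v^2W\preceq\Gamma_v/v$. The expectation of that probability given $W$ is the mass of $Q$ under a Gaussian law with mean $b-\Gamma_vb/\tau$ and covariance at most $(1+a/v)\Gamma_v$.

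By Lemma 3, w.h.p. $\max_i(\Gamma_v)_{ii}\le C_\eta/r$ on $\mathcal V$. Since $\Gamma_v\preceq\tau I$, the Cauchy–Schwarz inequality gives $\|\Gamma_vb\|_\infty\le C_\eta\sqrt{B/r}\to0$. The mass of $Q$ is then at least $1-2p\exp(-c_\eta r)$, which tends to one.

By Fubini's theorem, the prior average over $U_T\times\mathcal V$ of the probability in (4) tends to one in probability. The prior mass of this set is $e^{-o(r)}$ by (3). Letting $\eta\to0$ completes the proof of (8).

**Upper bound for $M(T)$ in Case 2.** Now $r$ may grow arbitrarily slowly, and the probability in (4) need not be close to one. We avoid evaluating it by comparing both models with $M_*=\int_0^VZ_v(0)\,\pi(dv)$.

Here $q(v)\sim r$ and $\lambda(a)\sim r$ uniformly on compact subsets of $(0,\infty)$. It therefore suffices to show

$$
\log M(T)=\log M_*-\tfrac12a_Tr+o_P(r). \tag{9}
$$

For $v\le V$, we have $e^\top A_ve\ge e^\top A_Ve\ge a_Tr-o_P(r)$, and we apply (5). For $v>V$, (5) and (6) give

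$$Z_v(e)\le Z_1(0)\exp\{-\tfrac12(L(V)-L(1))\}\le Z_1(0)\exp\{-\tfrac12a_Tr+o_P(r)\}.$$

Also $Z_1(0)\le M_*/\pi((0,1])$. This proves the upper bound in (9).

**Lower bound for $M(T)$ in Case 2.** By Lemma 2, w.h.p. $A_0=(\tau WW^\top)^{-1}$ exists and $\|A_0\|\le Cr^2/n\to0$. The matrices $A_0$ and $A_1$ commute, and $A_0\preceq(1+\|A_0\|)A_1$. For $\beta_J\in U_T$ put

$$h^0=b+\tau W^\top A_0\xi .$$

Then $Wh^0=e$. The second term has squared norm $\tau\xi^\top A_0\xi$, so Lemma 3 and (3) give

$$\|h^0\|^2\le\tau(a_T+C\eta)r+o_P(r).$$

Given $W$, the second term is centered Gaussian with covariance $a\tau^2W^\top A_0^2W$. This matrix is bounded both by $a\tau\|A_0\|I$ and by $2a\Gamma_1$. Each coordinate thus has variance at most $C\min(r^2/n,1/r)\le Cn^{-1/3}$. By a union bound and Fubini's theorem, w.h.p. we have $\|h^0\|_\infty\le3\delta/16$ on at least half of the prior mass of $U_T$.

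Fix such a $\beta_J$ and any $v\le V$. We apply Lemma 5 with $\rho=\delta/4$ and $\Lambda=1/r$. Šidák's (1967) inequality states that a centered Gaussian vector $g$ satisfies $P(|g_i|>t\mid g\in Q)\le P(|g_i|>t)$. Since $(\Gamma_v)_{ii}\le(\Gamma_V)_{ii}\le C/r$, the random set $G$ of Lemma 5 misses each index with probability at most $e^{-cr}$ for large $n$.

By Markov's inequality, with probability at least $1/2$ over $G$,

$$|G^c|\le4e^{-cr}p\le p/r^3,\qquad \|h^0_{G^c}\|^2\le4e^{-cr}\|h^0\|^2 .$$

For such $G$, define a vector $h$ supported on $G$ by

$$h_G=h^0_G+W_G^\top(W_GW_G^\top)^{-1}W_{G^c}h^0_{G^c}.$$

Then $Wh=e$. By Lemma 2 and the bound $\|W\|\le C\sqrt n$, the correction term has norm at most $Cr^{3/2}e^{-cr/2}\to0$. Hence $\|h\|_\infty\le\rho$ and $\|h\|_4\le\|h\|\le\|h^0\|+1\le1/(3\Lambda)$. Lemma 5 yields

$$Z_v(e)\ge Z_v(0)\exp\{-\tfrac12(a_T+C\eta)r-o_P(r)\},$$

uniformly over these $\beta_J$ and $v$. Integrating, using (3), and letting $\eta\to0$ proves (9). This completes part (a).

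**Bounds for $M(T)$ in Case 3.** Now let $M_*=\int_0^\infty Z_v(0)\,\pi(dv)$, which is finite because $Z_v(0)\le v^{-n/2}$. By (5), $M(T)\le M_*$. We show that $M(T)\ge cM_*$ w.h.p.

Since $B$ and $|J|$ are bounded, $\pi_T(U_T)\ge c$, and w.h.p. $\|e\|\le C\sqrt n$ throughout $U_T$. Let $\theta$ be the constant of Lemma 2, and suppose $|G^c|\le\theta p/2$. We represent $e$ with uniformly small coefficients, following the idea of Kashin (1977).

For a unit vector $x$, delete the $k=\lfloor\theta p/2\rfloor$ entries of $W_G^\top x$ that are largest in absolute value. The remaining entries are bounded by $\|W_G^\top x\|_1/k$, so Lemma 2 gives $cp\le\|W_G^\top x\|_1^2/k$. Thus $\|W_G^\top x\|_1\ge c'p$. This is the support function of the convex set $W_G[-1,1]^G$, which therefore contains the ball of radius $c'p$. Consequently $e=Wh$ for some $h$ supported on $G$ with $\|h\|_\infty\le C/\sqrt p$. In particular $\|h\|\le C$ and $\|h\|_4\to0$.

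Apply Lemma 5 with $\rho=\theta\delta/16$ and $\Lambda=2/\rho$. The law $\mu_v$ in that lemma is even and log-concave, and so are its marginals (Prékopa, 1973). Hence $\alpha\le2\rho/\delta$, and each index is missed with probability at most $\theta/4$. So $|G^c|\le\theta p/2$ with probability at least $1/2$.

It follows that $Z_v(e)\ge cZ_v(0)$ for all $v>0$ and $\beta_J\in U_T$. Both marginal likelihoods thus lie in $[cM_*,M_*]$ w.h.p. ∎

Corollary 1 shows that $\limsup d/n<1$ is the largest range in which exponential growth can be guaranteed. In this range we can drop both normality and sparseness, and treat all models at once. Define

$$R=\min_{\beta\in\mathbb R^d}\|y-X\beta\|^2,\qquad R_T=\min_{\beta\in\Theta_T}\|y-X\beta\|^2 .$$

**Theorem 2.** *Let $\limsup d/n<1$, and let the eigenvalues of $X^\top X/n$ lie in $[1/K,K]$ w.h.p. Let the errors have a fixed law with finite fourth moment. Assume $\|\beta^*\|_\infty\le K$ and $\min_j\big||\beta_j^*|-\delta\big|\ge\gamma$ for a fixed $\gamma>0$. Then*

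$$
\max_{T\ne S}\left|\frac{\log\mathrm{BF}(S,T)}{\frac{n-d}2\log(R_T/R)}-1\right|\xrightarrow{P}0, \tag{10}
$$

*and*

$$
-\log\{1-p(S\mid y,X)\}=\frac{n-d}2\log\left(1+\min_j\frac{(|\beta_j^*|-\delta)^2}{\sigma^2(n-d)\,[(X^\top X)^{-1}]_{jj}}\right)+o_P(n). \tag{11}
$$

The right side of (11) is of order $n$, so the total posterior probability of all wrong models is exponentially small. For fixed $d$ and $X^\top X/n\to\Sigma$, (10) reduces to Theorem 1 of Andrade and Fukumizu, with the Kullback–Leibler constant $\frac12\log(1+\Delta^2/\sigma^2)$.

*Proof.* Let $\hat\beta$ be the least squares estimate. Chebyshev's inequality gives $R/m\xrightarrow{P}\sigma^2$. On the eigenvalue event we have $\|\hat\beta-\beta^*\|^2\le K\|\epsilon\|^2/n$ and $E[\|\hat\beta-\beta^*\|_4^4\mid X]\le Cd/n^2$. Thus $\|\hat\beta-\beta^*\|\le C$ w.h.p. and $\|\hat\beta-\beta^*\|_\infty\xrightarrow{P}0$. All estimates below hold w.h.p., uniformly in $T$.

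Put $\rho_T=\min_{\Theta_T}\|X(\beta-\hat\beta)\|$ and $t_T=R_T/R=1+\rho_T^2/R$. Then $t_S=1$, and $1+c\le t_T\le Cn$ for $T\ne S$.

**Comparison with a flat prior.** Let $\Pi$ be the posterior under Lebesgue measure for $\beta$ and the prior $\pi$ for $v$. With $\tilde R=R+\nu_r\eta_r^2$, it is given by

$$\tilde R/v\sim\chi^2_{m+\nu_r},\qquad \beta\mid v\sim N\big(\hat\beta,v(X^\top X)^{-1}\big).$$

Its normalizing constant is $\det(X^\top X)^{-1/2}\int(2\pi v)^{-m/2}e^{-R/(2v)}\pi(dv)=n^{-d/2}e^{O(n)}$. Let $M_0$ be this constant times the density $\pi_S(\beta^*)$. By Lemma 4, $M_0=n^{-d/2}e^{O(n)}$ as well.

Fix $\eta\in(0,1/4)$ with $\eta n\le m/2$ for large $n$, and let $\mathcal B=\{\beta:\|\beta-\beta^*\|^2\le n^{1-\eta}\}$. Outside $\mathcal B$ we have $\|y-X\beta\|^2\ge cn^{2-\eta}$, so the likelihood is at most $(cn^{1-\eta})^{-n/2}$ for every $v$. Inside $\mathcal B$ we apply Lemma 4. This gives

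$$
\frac{M(T)}{M_0}=e^{o(n)}\,\Pi(\Theta_T\cap\mathcal B)+E_T,\qquad 0\le E_T\le e^{Cn}n^{-(m-\eta n)/2}. \tag{12}
$$

**Upper bound for $M(T)$.** The hyperplanes $\beta_j=\pm\delta$ divide $\mathbb R^d$ into closed convex cells. A cell that meets $\mathcal B$ differs from the cell of $\beta^*$ in at most $n^{1-\eta}/\gamma^2$ coordinates, so there are $e^{o(n)}$ such cells. By the Gaussian half-space bound, each cell in $\Theta_T$ has probability at most $\exp\{-\rho_T^2/(2v)\}$ given $v$. Averaging over $v$,

$$
\Pi(\Theta_T\cap\mathcal B)\le e^{o(n)}(1+\rho_T^2/\tilde R)^{-(m+\nu_r)/2}=e^{o(n)}t_T^{-m/2}. \tag{13}
$$

**Lower bound for $M(T)$.** Suppose first that $t_T\le n^{1-2\eta}$. Let $\beta^\circ$ attain $\rho_T$, and put $\zeta=\sqrt{t_T/n}\,\log n\to0$. Since $\|\beta^\circ-\beta^*\|^2\le Ct_T$, at most $Ct_T$ coordinates of $\beta^\circ$ lie within $\zeta$ of $\pm\delta$. Moving each of them by $\zeta$ into the cell gives a point $\beta'$ with

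$$\beta'+[-\zeta,\zeta]^d\subseteq\Theta_T\cap\mathcal B,\qquad \rho':=\|X(\beta'-\hat\beta)\|\le\rho_T+C\zeta\sqrt{nt_T}.$$

Given $v\le Ct_T$, the cube $\hat\beta+[-\zeta,\zeta]^d$ has probability at least $1/2$, by a union bound. By symmetry of the cube and Jensen's inequality, the cube centered at $\beta'$ has probability at least $\frac12\exp\{-\rho'^2/(2v)\}$.

After weighting by this exponential, $(\tilde R+\rho'^2)/v$ is again $\chi^2_{m+\nu_r}$. So the event $v\le Ct_T$ carries at least half of the weight if $C$ is large. Therefore

$$
\Pi(\Theta_T\cap\mathcal B)\ge\tfrac14(1+\rho'^2/\tilde R)^{-(m+\nu_r)/2}=e^{o(n)}t_T^{-m/2}. \tag{14}
$$

If $t_T>n^{1-2\eta}$, restrict the integral defining $M(T)$ to $v\in[n,2n]$, $\sigma_1^2\in[1,2]$ and $\|\beta\|_\infty\le\delta+1$. This set has prior mass at least $e^{-Cn}$, and $\|y-X\beta\|^2\le Cn^2$ on it. Hence

$$
M(T)/M_0\ge e^{-Cn}n^{-m/2}. \tag{15}
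$$

**Combining the bounds.** Equations (12)–(14) give $M(S)=M_0e^{o(n)}$. Together with (15) and $1+c\le t_T\le Cn$, they bound the maximum in (10) by $C\eta+o(1)$. Since $\eta$ is arbitrary, (10) follows.

For (11), multiply (12) by $p(T)/p(S)$ and sum over $T\ne S$. Since $1/p(S)\le(d+1)2^d$, the terms $E_T$ contribute at most $e^{-cn\log n}$. Only $e^{o(n)}$ sets $\Theta_T$ meet $\mathcal B$, and each of them has $p(T)/p(S)=e^{o(n)}$. Finally, projecting $\hat\beta$ onto the hyperplanes $\beta_j=\pm\delta$ shows that

$$\min_{T\ne S}\rho_T^2=\min_j\frac{(|\hat\beta_j|-\delta)^2}{[(X^\top X)^{-1}]_{jj}}=O(n).$$

By (13) and (14), the posterior odds against $S$ equal $e^{o(n)}(\min_{T\neq S}t_T)^{-m/2}$. Replacing $\hat\beta$ by $\beta^*$ and $R$ by $m\sigma^2$ gives (11). ∎

## 5 Conclusions

We determined how the Bayes factors of disjunct support priors depend on the dimension. Their exponential growth extends from fixed $d$ to the whole range $\limsup d/n<1$, with $n-d$ in place of $n$. Consistency extends to $\limsup d/n\le1$ and no further. The spike variance has no first-order effect when $n-d\gg\sqrt n$, but it enters the leading term once $n-d$ is of order $\sqrt n$ or is negative. When $\liminf d/n>1$, no fixed choice of the hyper-parameters restores consistency.

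Near and beyond $d=n$, our results concern a given pair of models under Gaussian data. We do not claim that the posterior probability of $S$ tends to one there.

## Appendix A: Asymptotic results

Lemmas 1–3 use the assumptions and notation of Theorem 1 and its proof. The columns of $W$ are numbered $1,\dots,p$.

**Lemma 1.** *There is a deterministic set $J\supseteq S\cup S'$ with $|J|\le CB$ such that, for $T\in\{S,S'\}$, the minimum of $a$ over $\{\beta_J:\beta\in\Theta_T\}$ equals $a_T$ and is attained at a point with $\|b\|_\infty\le\delta/16$.*

*Proof.* For given $\beta_J$, the value $a-\sigma^2$ is the unconstrained minimum of $\|\beta-\beta^*\|_\Sigma^2$ over $\beta_{J^c}$, attained at $\beta_{J^c}=b$. Let $\beta^\circ\in\Theta_{S'}$ attain $\Delta$, and put

$$J_0=\{j:\max(|\beta_j^*|,|\beta_j^\circ|)>\delta/16\}.$$

Then $J_0\supseteq S\cup S'$ and $|J_0|\le CB$. For any $J\supseteq J_0$, the constraints outside $J$ are inactive at $\beta^*$ and $\beta^\circ$. These two points therefore give the stated values of $a$ and the bound on $b$. It remains to choose $J$ so that dropping the constraints outside $J$ does not bring $\Theta_{S'}$ closer than $\Delta$.

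Obtain $J_{k+1}$ from $J_k$ by adding the indices of all rows of $\Sigma_{J_k^cJ_k^c}^{-1}\Sigma_{J_k^cJ_k}$ with norm above $\delta/(4K^{3/2})$. This matrix has squared Frobenius norm at most $K^4|J_k|$, so $|J_{k+1}|\le C|J_k|$.

Suppose that with constraints only on $J_k$, some point is at distance less than $\Delta$. Fix its signs on $S'$. For $l\le k$, let $\beta^l$ be the $\Sigma$-projection of $\beta^*$ onto the convex set defined by these signs and the constraints on $J_l$. These sets decrease with $l$, and all the distances are below $\Delta$.

For $l<k$, the point $\beta^{l+1}$ is thus not in $\Theta_{S'}$, so $|\beta_i^{l+1}|>\delta$ for some $i\notin J_{l+1}$. On the other hand, $\|\beta^l-\beta^*\|\le K^{3/2}$ and the definition of $J_{l+1}$ give $|\beta_i^l|\le\delta/16+\delta/4<\delta/2$. The projection inequality now yields

$$\|\beta^{l+1}-\beta^*\|_\Sigma^2\ge\|\beta^l-\beta^*\|_\Sigma^2+\delta^2/(4K).$$

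Hence $k\le4K^3/\delta^2$. We take $J=J_k$ for the first integer $k$ above this bound. ∎

**Lemma 2.** *Let $\theta=r^{-3}$ in Case 2, and let $\theta$ be a sufficiently small constant in Case 3. W.h.p. $\|W\|\le C\sqrt p$, and every $G$ with $|G^c|\le\theta p$ satisfies $W_GW_G^\top\succeq(cn/r^2)I$ in Case 2 and $W_GW_G^\top\succeq cpI$ in Case 3.*

*Proof.* An $n\times k$ standard Gaussian matrix with $k\ge n$ has all its singular values within $\sqrt n+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This gives the bound on $\|W\|$.

For the second claim it suffices to take $|G|=k=p-\lfloor\theta p\rfloor$. With $g=\sqrt k-\sqrt n$, a union bound gives $W_GW_G^\top\succeq g^2I/(4K)$ for all such $G$, except with probability

$$2\exp\{\theta p\log(e/\theta)-g^2/8\}.$$

In Case 2, $|J|+\theta p=o(d-n)$, so $g^2\asymp n/r^2\to\infty$, while $\theta p\log(e/\theta)=o(n/r^2)$. In Case 3, $g^2\ge cp$ for all small $\theta$. ∎

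The next lemma follows the leave-one-out resolvent argument for the Marchenko–Pastur (1967) law. We need it with relative error $o(1)$ even when $\operatorname{tr}A_v$ is much smaller than $n$.

**Lemma 3.** *In Cases 1 and 2, the ratios*

$$\frac{\operatorname{tr}A_v}{q(v)},\qquad\frac{\xi^\top A_v\xi}{a\,q(v)},\qquad\frac{e^\top A_ve}{a\,q(v)}$$

*tend to one in probability, uniformly in $\beta_J\in\mathbb R^J$ and for $v$ in compact subsets of $(0,\infty)$. For fixed $v$, w.h.p. $\max_i(\Gamma_v)_{ii}\le C_v/r$.*

*Proof.* Each numerator and denominator decreases in $v$, and increases after multiplication by $v$. It is therefore enough to treat a fixed $v$, for which $q=q(v)\asymp r$. For $A\succeq0$ and a standard Gaussian vector $g$, Gaussian concentration gives

$$
P\Big\{\big|\|A^{1/2}g\|-\sqrt{\operatorname{tr}A}\big|>(1+t)\|A\|^{1/2}\Big\}\le2e^{-t^2/2}. \tag{16}
$$

Let $w_i$ be column $i$ of $W$, and let $A^{(i)}$ be $A_v$ computed without this column. By the Schur complement formula,

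$$1/(\Gamma_v)_{ii}=1/\tau+w_i^\top A^{(i)}w_i .$$

Write $w_i=W_{-i}c_i+\omega_i^{-1/2}g_i$. Here $\omega_i=(\Sigma_{J^cJ^c}^{-1})_{ii}\in[1/K,K]$, $\|c_i\|\le K$, and $g_i$ is standard Gaussian and independent of $W_{-i}$. We have

$$\|(A^{(i)})^{1/2}W_{-i}\|\le\tau^{-1/2},\qquad 0\le\operatorname{tr}A^{(i)}-\operatorname{tr}A_v\le1/v.$$

Moreover, $\max_i\|A^{(i)}\|\log n=o_P(r)$. In Case 1, and in Case 2 with $r>p^{1/3}$, this follows from $\|A^{(i)}\|\le1/v$. Otherwise Lemma 2 gives $\|A^{(i)}\|\le Cr^2/n\le Cn^{-1/3}$. Hence (16) with $t=2\sqrt{\log n}$ yields

$$
\max_i\Big|\sqrt{\omega_i/(\Gamma_v)_{ii}}-\sqrt{\operatorname{tr}A_v}\Big|=o_P(\sqrt r). \tag{17}
$$

Since $WW^\top$ and $W^\top W$ have the same non-zero eigenvalues,

$$
v\operatorname{tr}A_v-\tau^{-1}\operatorname{tr}\Gamma_v=n-p=m+o(r). \tag{18}
$$

Eigenvalue interlacing gives $\tau^{-1}\sum_i\omega_i=D+O(|J|)$.

Fix $\eta>0$. If $\operatorname{tr}A_v\ge(1+\eta)q$, then (17) implies, outside an event of vanishing probability, that $(\Gamma_v)_{ii}\le\omega_i/q$ for all $i$. The left side of (18) is then at least $m+\eta vq-o(1)$, a contradiction. The case $\operatorname{tr}A_v\le(1-\eta)q$ is excluded in the same way. Thus $\operatorname{tr}A_v/q\to1$ in probability, and (17) gives the bound on $(\Gamma_v)_{ii}$.

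Next apply (16) on a $1/4$-net of the unit sphere of $\mathbb R^{|J|+1}$ with at most $9^{|J|+1}$ points, taking $t=3\sqrt{|J|+1}+r^{1/4}$. Since $|J|=o(r)$, we obtain

$$\|\mathsf N^\top A_v\mathsf N-(\operatorname{tr}A_v)I\|=o_P(r).$$

This proves the claim for $\xi$. The claim for $e$ follows from $\|A_v^{1/2}Wb\|^2\le\|b\|^2/\tau\le CBa=o(r)\,a$. ∎

**Lemma 4.** *Under the assumptions of Theorem 2, $\log\pi_S(\beta^*)=O(n)$. Moreover, $\log\pi_T(\beta)=\log\pi_S(\beta^*)+o(n)$ uniformly over $T$ and $\beta\in\Theta_T\cap\mathcal B$.*

*Proof.* Put $k=|T|$, $z=\sum_j(\beta_j^2-\delta^2)_+$ and $1/\chi(s)=2\int_\delta^\infty e^{-(x^2-\delta^2)/(2s)}dx$. The function $\chi$ decreases, and $\chi(s)\asymp s^{-1}+s^{-1/2}$. Let $f_0$ be the spike density and $\pi_1$ the prior of $\sigma_1^2$. Then

$$
\pi_T(\beta)=f_0(0)^{d-k}\,e^{-(\|\beta\|^2-z-k\delta^2)/(2\tau)}\int\chi(s)^ke^{-z/(2s)}\,\pi_1(ds).
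$$

On $\Theta_T\cap\mathcal B$, each of $k$, $z$ and $\|\beta\|^2$ is within $O(n^{1-\eta/2})$ of its value at $(S,\beta^*)$. Let $s_n=n^{\eta/4}$. The prefactor, and the integrand for $s\in[1/s_n,s_n]$, thus change only by factors $e^{o(n)}$.

It remains to show that the full integral is at most $e^{o(n)}$ times its part over this interval. The range $[s_n/2,s_n]$ contributes at least $\chi(s_n)^ke^{-o(n)}$, since $z=O(n)$. The range $s>s_n$ contributes at most $\chi(s_n)^k$.

Now let $s<1/s_n$. All but $k_0=O(n^{1-\eta})$ of the indices in $T$ satisfy $\beta_j^2-\delta^2\ge\delta\gamma$. For large $n$, each of these contributes a factor of at most $\chi(s)e^{-\delta\gamma/(2s)}\le\chi(s_n)$. Each of the other $k_0$ contributes at most $C/s$, and $\int(C/s)^{k_0}\pi_1(ds)\le e^{O(k_0\log n)}$. So this range also contributes at most $\chi(s_n)^ke^{o(n)}$.

Finally, at $\beta^*$ every slab factor is at most $\sup_s\chi(s)e^{-\delta\gamma/(2s)}<\infty$, which gives $\pi_S(\beta^*)\le e^{Cn}$. Restricting to $s\in[1,2]$ gives $\pi_S(\beta^*)\ge e^{-Cn}$. ∎

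## Appendix B: A shift inequality for truncated normal priors

If $Wh=e$, the substitution $x\mapsto x+h$ relates $Z_v(e)$ to $Z_v(0)$. For an untruncated Gaussian prior, this is the classical Cameron–Martin argument. Under truncation, the coordinates near $\pm\delta$ cannot be moved. We therefore select the coordinates to be moved at random.

**Lemma 5.** *Fix a matrix $W$ and numbers $v>0$, $0<\rho\le\delta/4$ and $\Lambda>0$. Let $\mu_v$ be $N(0,\Gamma_v)$ conditioned on $Q$, and let $\alpha=\max_i\mu_v(|x_i|>\delta-2\rho)$. There is a random set $G\subseteq\{1,\dots,p\}$ with*

$$P(i\notin G)\le\alpha\{1+16(\rho\Lambda)^{-4}\}\quad\text{for all } i$$

*and the following property. Let $e\in\mathbb R^n$ and $\kappa>0$. Suppose that, with probability at least $1/2$, some $h$ supported on $G$ satisfies*

$$Wh=e,\qquad\|h\|_\infty\le\rho,\qquad\|h\|_4\le1/(3\Lambda),\qquad\|h\|\le\kappa .$$

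*Then*

$$Z_v(e)\ge\tfrac14Z_v(0)\exp\Big\{-\Big(\frac1{2\tau}+64\Lambda^2\Big)\kappa^2\Big\}.$$

*Proof.* Define

$$
w(x)=\Big(1-\frac{(|x|-\delta+\rho)_+^2}{\rho^2}\Big)_+^4,\qquad \psi(x)=\frac{\mathbf 1\{|x|>\delta-2\rho\}}{\delta-|x|}\quad(|x|<\delta).
$$

We have $w(x)\le\{2(\delta-|x|)/\rho\}^4$, so $w\psi^4\le16\rho^{-4}\mathbf 1\{|x|>\delta-2\rho\}$.

On $(-\delta,\delta)$, the function $-\log w$ is continuously differentiable and vanishes for $|x|\le\delta-\rho$. Elsewhere its second derivative is at most $8/(\delta-|x|)^2$. Taylor's formula therefore gives

$$
\frac{\sqrt{w(x+t)w(x-t)}}{w(x)}\ge\exp\{-16t^2\psi(x)^2\}\qquad\text{if }|t|\le\rho\text{ and }|t|\psi(x)\le\tfrac12. \tag{19}
$$

Let $\bar w=\mathbf 1_{[-\delta,\delta]}-w$. Up to a factor that does not depend on $e$, we have $Z_v(e)=\sum_HZ^H(e)$, where $H$ ranges over subsets of $\{1,\dots,p\}$ and

$$
Z^H(e)=\int\exp\Big\{-\frac{\|e-Wx\|^2}{2v}-\frac{\|x\|^2}{2\tau}\Big\}\prod_{i\in H}w(x_i)\prod_{i\notin H}\bar w(x_i)\,dx .
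$$

Draw $(H,x)$ with density proportional to the integrand at $e=0$. Then $x\sim\mu_v$ and $P(i\in H\mid x)=w(x_i)$. Set

$$G=\{i\in H:\ E[\psi(x_i)^4\mid H]\le\Lambda^4\}.$$

We have $P(i\notin H)\le\alpha$. By Markov's inequality, $P(i\in H\setminus G)\le\Lambda^{-4}E[(w\psi^4)(x_i)]\le16\alpha(\rho\Lambda)^{-4}$. This proves the first claim.

Now fix $H$ for which a vector $h$ as in the statement exists. Substitute $x+h$ for $x$ in $Z^H(e)$, and average the resulting integrand over $\pm x$. The inequality between arithmetic and geometric means gives

$$
Z^H(e)\ge Z^H(0)\,e^{-\|h\|^2/(2\tau)}\,E\Big[\prod_{i\in G}\frac{\sqrt{w(x_i+h_i)w(x_i-h_i)}}{w(x_i)}\ \Big|\ H\Big].
$$

Given $H$, Markov's inequality shows that $\max_i|h_i|\psi(x_i)>1/2$ has probability at most $16\Lambda^4\|h\|_4^4<1/4$. Similarly, $\sum_ih_i^2\psi(x_i)^2>4\Lambda^2\kappa^2$ has probability at most $1/4$. By (19), the conditional expectation is at least $\frac12\exp(-64\Lambda^2\kappa^2)$.

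By assumption, these sets $H$ account for at least half of $\sum_HZ^H(0)$. Summing over them completes the proof. ∎
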